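# The Accuracy Exponent of Neural Network Training through Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienstock, Muñoz and Pokutta showed that all training problems for a given neural network architecture can be encoded, to accuracy $\epsilon$, in one polytope that is built before the data is seen. Its size contains the factor $(1/\epsilon)^N$, where $N$ is the number of parameters. We determine how far this exponent can be lowered for fully connected ReLU networks with many inputs and loss $|f(x)-y|^p$, $1\le p\le 2$. With two or more hidden layers, every data-independent polytope needs exponent $(1-o(1))N$ as the number of inputs grows. With one hidden layer, the optimal exponent is $N/p$ to leading order, up to the parameters of a single neuron. For the quadratic loss, a square root can therefore be saved with one hidden layer, and one neuron in a second hidden layer removes the saving. The lower bounds are unconditional, and all weights are trainable.

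## 1. Introduction

Training a neural network $f$ on a sample $(x^i,y^i)_{i=1}^D$ means solving the *empirical risk minimization problem*

$$\min_{\phi\in\Phi}\ \frac1D\sum_{i=1}^D \ell\big(f(x^i,\phi),y^i\big), \tag{1}$$

where $\ell$ is a loss function and $\Phi=[-1,1]^N$ is the parameter space. Bienstock, Muñoz and Pokutta [4] construct a single polytope in which every sample selects a face, and linear optimization over that face solves (1) within $O(\epsilon)$. For a fixed architecture with $n$ inputs and one output, the polytope has size $O(D\,\epsilon^{-(N+n+1)})$.

The factor $\epsilon^{-N}$ comes from a grid on $\Phi$. It is the same for shallow and deep networks, and for smooth and nonsmooth losses. Counting grid points does not show that it is necessary, because linear programs can use auxiliary variables. For example, the Euclidean ball in $\mathbb R^N$ has an $\epsilon$-approximate formulation of size $O(N\log(1/\epsilon))$ [3]. We ask for the correct power of $1/\epsilon$ for the ReLU architectures treated in [4].

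### 1.1. Related Work

The survey [14] discusses the encoding of [4] and other polyhedral approaches to training. Arora et al. [1] solve (1) exactly for one hidden layer of width $w$, in time roughly $D^{nw}$. Conditional lower bounds on running time are known in terms of the input dimension [9], the width [8], and the accuracy when the dimension grows [10]. Myrisiotis [18] determines the leading coefficient of the exponent of $D$ for a single ReLU and for chains of ReLUs, under a fine-grained hypothesis. These results do not bound the size of a polytope, and we know of no published lower bound in $\epsilon$ for the encodings of [4].

Unconditional bounds for linear programs go back to Yannakakis [22] and Fiorini et al. [7], and to [5] for approximations. Strong bounds are now known for constraint satisfaction problems [16, 17, 20]. They concern growing combinatorial instances and leave an unspecified constant in the exponent, so they cannot distinguish $N$ from $N/2$. Hertrich and Loho [13] use extension complexity for a different purpose, to bound the size of networks.

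Our proof borrows several ideas.

- Lemma 4.3 is a corruption bound in the sense of Razborov [21], and we apply it as in [5].
- Its proof adapts the density decomposition of Göös et al. [11] and Kothari, Meka and Raghavendra [17]. We fix real linear combinations instead of coordinates, much like the zoom-ins of [15].
- Fourier estimates for real inner products were used in communication complexity in [12].
- The function in Section 5.1 is built on a clique inequality [19], and its design was suggested by the sink function of [6].

### 1.2. Contribution

#### 1.2.1. The exponent

Fix the hidden layers, let $w\ge3$ be the width of the first one, and let $n$ be large. Then $N=wn+O(1)$. Table 1 summarizes Main Theorem 6.1.

| Hidden layers | Loss | Lower bound | Upper bound | Bound of [4] |
|---|---|---|---|---|
| Two or more | any $p\in[1,2]$ | $w$ | $w$ | $w+1$ |
| One | absolute | $w-1$ | $w$ | $w+1$ |
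| One | quadratic | $(w-1)/2$ | $(w+1)/2$ | $w+1$ |
| One | any $p\in[1,2]$ | $(w-1)/p$ | $(w-1)/p+1$ | $w+1$ |

*Table 1. An entry $e$ stands for size $(1/\epsilon)^{en\pm O(\sqrt n)}$ as $\epsilon\to0$. The factor $D$ in [4] is omitted.*

#### 1.2.2. The method

We place a matrix $U$ in the first layer and a matrix $X$ in the data. Near the optimum, the excess risk is then a fixed function of $U^{\mathsf T}X/h$, for a small scale $h$. We show that a nonnegative factorization of this function needs almost as many terms as there are matrices $U$ at resolution $h$. Neurons in a single hidden layer interact only through the loss, at order $h^p$. A second hidden layer lets them interact at order $h$. This accounts for the two exponents.

Section 2 defines the model and Section 3 proves the upper bounds. Section 4 proves the bound for matrix products, and Section 5 realizes these products by training problems. Section 6 combines the results, and Section 7 concludes.

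## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max\{0,u\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $G_i$ is row $i$ of a matrix $G$. Constants $c,C>0$ may depend on the architecture and other fixed quantities, but never on $\epsilon$, $h$ or $D$.

### 2.1. Neural networks

We consider fully connected ReLU networks with $k\ge2$ affine layers, $n$ inputs, hidden widths $w=w_1,w_2,\dots,w_{k-1}$, and one linear output. All $N$ weights and biases range over $[-1,1]$. Fix $p\in[1,2]$. A data point is $z=(x,y)\in[-1,1]^{n+1}$, and its loss is $\ell_z(\phi)=|f(x,\phi)-y|^p$.

### 2.2. Data-independent polytopes

The *size* of a polytope is its number of facets.

**Definition 2.1.** An *$\epsilon$-formulation* is a polytope $P$, with an affine function $L_z$ for each data point $z$, such that:

- **(F1)** For every $\phi\in\Phi$ there is $\pi_\phi\in P$ with $|L_z(\pi_\phi)-\ell_z(\phi)|\le\epsilon$ for all $z$.
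- **(F2)** For every finite sample, $\min_P\frac1D\sum_i L_{z_i}\ge\min_\Phi\frac1D\sum_i\ell_{z_i}-\epsilon$.

Let $S(\epsilon)$ be the least size of an $\epsilon$-formulation.

By repetition and continuity, (F2) extends to weighted averages. We call a formulation *proper* if every vertex $\pi$ has a network $\phi$ with $|L_z(\pi)-\ell_z(\phi)|\le\epsilon$ for all $z$. This implies (F2), and an optimal vertex then yields a $2\epsilon$-optimal network.

In [4] the data selects a face instead of an objective. An *$\epsilon$-face encoding* for sample size $D$ is a polytope with an affine map to $\mathbb R^D$ such that every sample $z_1,\dots,z_D$ has a face whose image lies within $\ell_\infty$-Hausdorff distance $\epsilon$ of

$$\operatorname{conv}\{(\ell_{z_1}(\phi),\dots,\ell_{z_D}(\phi)):\phi\in\Phi\}.$$

The polytope of [4, Section 3.3] has this property. Routine conversions connect the two models.

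**Lemma 2.2.** *Let $Z$ be a grid of $O(\epsilon^{-(n+1)})$ data points such that every $z$ has some $z'\in Z$ with $|\ell_z-\ell_{z'}|\le\epsilon$ on $\Phi$.*

*(a) If $D\ge|Z|$, every $\epsilon$-face encoding has size at least $S(2\epsilon)$.*

*(b) A proper $\epsilon$-formulation of size $S$ gives a $2\epsilon$-face encoding of size $S+O(D|Z|)$.*

*Proof.* (a) Take the face of a sample containing $Z$, and let $L_z$ be the coordinate belonging to $z'$. This is a $2\epsilon$-formulation, and a face has no more facets than the polytope.

(b) Let $C$ bound all $|L_z|$ on $P$. For each $i\in[D]$, add a probability vector $(\mu_{iz})_{z\in Z}$ and a variable $L_i\in[-C,C]$, subject to $|L_i-L_z|\le2C(1-\mu_{iz})$ for $z\in Z$. A sample selects the face on which $\mu_{iz_i'}=1$ for all $i$. ∎

## 3. A smaller polytope for one hidden layer

**Theorem 3.1.** *Every architecture has a proper $\epsilon$-formulation of size $O(\epsilon^{-N})$. If $k=2$, there is one of size $O(\epsilon^{-N/p-(1-1/p)(n+2)})$.*

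*Proof.* For the first claim, take the simplex whose vertices correspond to a $c\epsilon$-grid of $\Phi$, as in [4].

If $k=2$, then $f(x,\phi)=\sum_{i=0}^wf_i(x,\phi_i)$, where $\phi_0$ is the output bias and $\phi_i\in[-1,1]^{n+2}$ holds the parameters of neuron $i$. Divide $\Phi$ into $O(\epsilon^{-N/p})$ cubes $B=B_0\times\dots\times B_w$ of side at most $c\epsilon^{1/p}$. In each $B_i$ choose a $c\epsilon$-net $B_i'$ with $O(\epsilon^{-(1-1/p)(n+2)})$ points.

Fix $B$ and $z=(x,y)$. Let $u$ be the prediction at the center of $B$, and let $u'$ be a subgradient of $|\cdot-y|^p$ at $u$. Put

$$\tilde\ell_z(\phi)=|u-y|^p+u'\,\big(f(x,\phi)-u\big).$$

On $B$ we have $|\ell_z-\tilde\ell_z|\le C|f(x,\phi)-u|^p\le\epsilon/2$ when $c$ is small. Moreover, $\tilde\ell_z$ is a sum of functions of the single blocks $\phi_i$.

Now take the disjunctive formulation [2]

$$\lambda_{B,i,\psi}\ge0,\qquad \sum_{\psi\in B_i'}\lambda_{B,i,\psi}=\lambda_B\quad(0\le i\le w),\qquad\sum_B\lambda_B=1 .$$

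A vertex chooses one cube and one net point in each block, hence a network $\phi$. Since $\tilde\ell_z$ is a sum over blocks, there is a linear function $L_z$ that equals $\tilde\ell_z(\phi)$ at every such vertex. Every network is within $c\epsilon$ of one of these, which gives (F1). ∎

**Remark 3.2.** Suppose the activation has a Lipschitz derivative, as tanh does. Then $\ell_z$ itself can be linearized in $\phi$ on each cube, which gives size $O(\epsilon^{-N/p})$ at every depth. For $p>1$, our lower bound for deep networks therefore depends on the kink of the ReLU.

## 4. A lower bound for real matrix products

Fix positive integers $r,d$ and a number $\kappa\in(0,1/2)$. Put $q=\lceil r/\kappa\rceil$ and $K=rq$, and fix $s\ge K$. Throughout, $U\in\mathbb R^{d\times r}$ and $X\in\mathbb R^{d\times s}$ range over the unit balls, and $h>0$ is small.

**Definition 4.1.** Let $\delta>0$. A compact set $\mathcal Z\subseteq\mathbb R^{r\times s}$ is *$\delta$-unavoidable* if, for every unit vector $a\in\mathbb R^r$ and every subspace $Q\subseteq\mathbb R^s$ of dimension at most $K$, there is $v\perp Q$ such that $\mathcal Z$ contains the ball of radius $2\delta$ around $av^{\mathsf T}$.

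Fix such a set, and let $R=\max_{G\in\mathcal Z}\|G\|$. We show that a product set with many pairs satisfying $U^{\mathsf T}X\approx0$ also has many pairs with $U^{\mathsf T}X\in h\mathcal Z$.

### 4.1. Spread rectangles

Let $0\le i\le r$ and $0\le j\le q$. A *restriction of type $(i,j)$* consists of subspaces $E\subseteq\mathbb R^r$ and $Q\subseteq\mathbb R^s$ of dimensions $i$ and $jr$, together with prescribed values $\bar U=U\Pi_E$ and $\bar X=X\Pi_Q$. Here $\Pi$ denotes orthogonal projection. With $U'=U-\bar U$ and $X'=X-\bar X$, we have the orthogonal decomposition

$$U^{\mathsf T}X=\bar U^{\mathsf T}\bar X+\bar U^{\mathsf T}X'+U'^{\mathsf T}\bar X+U'^{\mathsf T}X'. \tag{2}$$

A *rectangle* is a product $A\times B$ of Borel sets of matrices $U$ and $X$ obeying the restriction. Volumes are Lebesgue measures in $U'$ and $X'$, and a point has volume one in dimension zero.

Let $i<r$, $j<q$ and $\tau=h^{dr}$. For sets of positive volume, take $U$ uniform in $A$ and $X$ uniform in $B$.

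- $A$ is *spread* if, for every unit vector $a\perp E$, the density $\varrho_a$ of $Ua$ satisfies $\Pr[\varrho_a(Ua)>h^{-(1-2\kappa)d}]\le\tau$.
- $B$ is *spread* if, for every $V\in\mathbb R^{s\times r}$ with orthonormal columns in $Q^\perp$, the density $\varrho_V$ of $XV$ satisfies $\Pr[\varrho_V(XV)>h^{-\kappa d}]\le\tau$.

**Lemma 4.2.** *There is a constant $C_0$ with the following property. Let $A$ and $B$ be spread, and suppose that each of the first three terms of (2) has norm at most $\delta h$ on $A\times B$. Then*

$$\Pr\big[\|U^{\mathsf T}X\|\le\delta h\big]\le C_0\Pr\big[U^{\mathsf T}X\in h\mathcal Z\big]+C_0h^{\kappa d/2}.$$

*Proof.* The matrix $G'=U'^{\mathsf T}X'/h$ lies in $\mathcal E=E^\perp\otimes Q^\perp$. We first bound its characteristic function.

Let $\xi\in\mathcal E$ be nonzero. Choose orthonormal vectors $v_1,\dots,v_r\in Q^\perp$ whose span contains the rows of $\xi$, with $v_1$ a top singular vector. Then $\xi v_1=\lambda a$ for a unit vector $a\perp E$ and some $\lambda\ge\|\xi\|/\sqrt r$. With $V=(v_1,\dots,v_r)$ and $XV=Y=(y_1,\dots,y_r)$, we have

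$$\langle\xi,U'^{\mathsf T}X'\rangle=\sum_l\langle U\xi v_l,y_l\rangle .$$

Let $\Theta(Y)$ be the expectation over $U$ of $\exp(\mathrm i\sum_l\langle U\xi v_l,y_l\rangle)$ times the indicator of $\varrho_a(Ua)\le h^{-(1-2\kappa)d}$. For fixed $y_2,\dots,y_r$, conditioning on $Ua$ gives

$$\Theta(Y)=\int_{\mathbb R^d} g(u)\,e^{\mathrm i\lambda\langle u,y_1\rangle}\,du,\qquad |g|\le\min\{\varrho_a,\,h^{-(1-2\kappa)d}\}.$$

Thus $\|g\|_2^2\le h^{-(1-2\kappa)d}$, and Plancherel's theorem in $y_1$ yields

$$\int_{\|Y\|\le1}|\Theta|^2\le C\|\xi\|^{-d}h^{-(1-2\kappa)d}.$$

The density $\varrho_V$, set to zero where it exceeds $h^{-\kappa d}$, has squared $L^2$-norm at most $h^{-\kappa d}$. The two truncations discard probability at most $2\tau$. Applying Cauchy–Schwarz and putting $\xi=\zeta/h$, we obtain

$$\big|\mathbb E\,e^{\mathrm i\langle\zeta,G'\rangle}\big|\le2\tau+C\|\zeta\|^{-d/2}h^{\kappa d/2}\qquad(0\ne\zeta\in\mathcal E). \tag{3}$$

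Now take any unit vector $a\perp E$. Let $v$ be as in Definition 4.1, and put $G^*=av^{\mathsf T}\in\mathcal E$. Fix a smooth compactly supported function $\omega_0\ge0$ on $\mathcal E$ that is at least $1$ on the ball of radius $\delta$ around $0$.

There is a smooth function $\omega_1$, supported in the ball of radius $\delta$ around $G^*$, with the same moments as $\omega_0$ up to degree $d$. To construct it, translate a fixed nonnegative bump to $G^*$ and multiply it by a polynomial of degree at most $d$. The moment equations have a positive definite Gram matrix, so they can be solved. Since $\|G^*\|\le R$, each derivative of $\omega_1$ is bounded by a constant.

The Fourier transform of $\omega=\omega_0-\omega_1$ is therefore $O(\|\zeta\|^d)$ near zero and decays rapidly, uniformly in $G^*$. Fourier inversion and (3) give $|\mathbb E\,\omega(G')|\le Ch^{\kappa d/2}$. Hence

$$\Pr[\|G'\|\le\delta]\le\mathbb E\,\omega_0(G')\le C_0\Pr[\|G'-G^*\|\le\delta]+C_0h^{\kappa d/2}.$$

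By the orthogonality in (2), $\|U^{\mathsf T}X\|\le\delta h$ implies $\|G'\|\le\delta$. Likewise, $\|G'-G^*\|\le\delta$ implies $\|U^{\mathsf T}X/h-G^*\|\le2\delta$, and hence $U^{\mathsf T}X\in h\mathcal Z$. ∎

### 4.2. Arbitrary rectangles

Define

$$\Omega(U,X)=\mathbf 1\big[\|U^{\mathsf T}X\|\le\delta h\big]-C_0\,\mathbf 1\big[U^{\mathsf T}X\in h\mathcal Z\big]-C_0h^{\kappa d/2}.$$

**Lemma 4.3.** *All Borel subsets $A,B$ of the two unit balls satisfy*

$$\int_{A\times B}\Omega\le C\,h^{(1-2\kappa)dr}\log^{r+q}(1/h).$$

*Proof.* Let $\beta_{ij}$ be the supremum of $\int_{A\times B}\Omega$ over all rectangles in all restrictions of type $(i,j)$. Since $\Omega\le1$, we have $0\le\beta_{ij}\le C$. We claim that for $i<r$ and $j<q$,

$$\beta_{ij}\le C\tau+C\log(1/h)\big(h^{(1-2\kappa)d}\beta_{i+1,j}+h^{\kappa d}\beta_{i,j+1}\big). \tag{4}$$

Unrolling (4) from $(0,0)$ until $i=r$ or $j=q$ proves the lemma, because $\kappa q\ge r$.

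Consider a rectangle of type $(i,j)$. Wherever one of the first three terms of (2) has norm above $\delta h$, we have $\Omega\le0$. Each of these terms depends on at most one of $U'$ and $X'$. Deleting these pairs therefore leaves a rectangle and does not decrease the integral.

While $A$ has volume above $\tau$ and is not spread, choose a violating vector $a$ and put $\Sigma=\{\varrho_a>h^{-(1-2\kappa)d}\}$. Remove the piece $\{U\in A:Ua\in\Sigma\}$. If this piece is a fraction $x$ of the current set, then $x>\tau$ and $\operatorname{vol}\Sigma\le x\,h^{(1-2\kappa)d}$.

Fixing $Ua$ gives a restriction of type $(i+1,j)$. By Fubini's theorem, the removed piece times $B$ contributes at most $x\,h^{(1-2\kappa)d}\beta_{i+1,j}$. The process stops because every $x$ exceeds $\tau$. The volume is above $\tau$ before the last step, so $1-x\le e^{-x}$ shows that the fractions sum to at most $1+\log(C/\tau)$.

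Keep what remains of $A$, and treat $B$ in the same way by fixing values of $XV$. This gives the other logarithmic term in (4). In the final rectangle, either one side has volume at most $\tau$, or both sides are spread. The integral is at most $C\tau$ in the first case. It is nonpositive in the second, by Lemma 4.2. ∎

**Theorem 4.4.** *Suppose $\kappa d/2>rs+2$. There is $\theta_0>0$ such that the following holds for every constant $C_1$ and all sufficiently small $h$. Let $M(U,X)=\sum_{l=1}^Sa_l(U)b_l(X)$, with nonnegative Borel functions $a_l,b_l$. Assume that*

- *$M\le C_1h^{-2}$ everywhere,*
- *$M\ge1/2$ where $\|U^{\mathsf T}X\|\le\delta h$, and*
- *$M\le\theta_0$ where $U^{\mathsf T}X\in h\mathcal Z$.*

*Then $S\ge h^{-(1-2\kappa)dr+\kappa d/2}$.*

*Proof.* Let $\mathcal V(t)$ be the volume of $\{(U,X):\|U^{\mathsf T}X\|\le t\}$. Scaling $U$ by $\delta/R$ shows that $\mathcal V(Rh)\le(R/\delta)^{dr}\mathcal V(\delta h)$. Also $\mathcal V(\delta h)\ge ch^{rs}$, since it suffices that the projection of $X$ onto the column space of $U$ has norm at most $\delta h$.

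Put $\theta_0=(\delta/R)^{dr}/(4C_0)$. For small $h$,

$$\int\Omega M\ \ge\ \tfrac12\mathcal V(\delta h)-C_0\theta_0\mathcal V(Rh)-Ch^{\kappa d/2-2}\ \ge\ c\,h^{rs}.$$

Each nonzero term of $M$ satisfies $\sup a_l\cdot\sup b_l\le C_1h^{-2}$. Write $a_l$ and $b_l$ as integrals of the indicators of their level sets. Lemma 4.3 then gives

$$\int\Omega M\le CS\,h^{(1-2\kappa)dr-2}\log^{r+q}(1/h).$$

Compare the two bounds. The strict inequality $rs+2<\kappa d/2$ absorbs the constants and logarithms. ∎

## 5. From matrix products to training problems

From now on $w\ge3$, and we put

$$(r,\bar p)=\begin{cases}(w-1,\ p)&\text{if }k=2,\\(w,\ 1)&\text{if }k\ge3,\end{cases}\qquad d=n-w-1,\qquad s=3Kr(r-1).$$

### 5.1. A function with an unavoidable zero set

All first-layer neurons see the same input. We therefore need a function of $G\in\mathbb R^{r\times s}$ in which two rows interact only through numbers $G_iv$ and $G_jv$ with the same vector $v$.

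**Lemma 5.1.** *If $Q\subseteq\mathbb R^{3K}$ is a subspace of dimension at most $K$, then some vector in $Q^\perp$ has one entry equal to $1$ and all other entries in $[-1/2,1/2]$.*

*Proof.* Suppose not. For each index $\rho$, separate $Q^\perp$ from the box of such vectors whose entry $\rho$ is $1$. This gives $u\in Q$ with $u_\rho=1$ and $\sum_{\rho'\ne\rho}|u_{\rho'}|<2$. The matrix with these rows has trace $3K$ and rank at most $K$, while all its eigenvalues have modulus below $3$. This is impossible. ∎

Index the coordinates of $\mathbb R^s$ by triples $(i,j,\rho)$, with distinct $i,j\in[r]$ and $\rho\in[3K]$. Put

$$v^{ij}_{\rho\rho'}=v^{ji}_{\rho'\rho}=e_{(i,j,\rho)}+e_{(j,i,\rho')},\qquad I_i=\big[-1-\tfrac{i}{2r},\,1\big],\qquad\psi_i=\operatorname{dist}(\cdot,I_i).$$

Each $\psi_i$ is convex and piecewise linear. For a number $\chi_0>0$, define

$$\chi_i(G)=\min_{j\ne i}\max_\rho\min_{\rho'}\psi_i\big(G_iv^{ij}_{\rho\rho'}\big),\qquad b_i=\min\{1,\chi_i/\chi_0\},$$

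$$F(G)=1-\sum_ib_i(G)+\frac1{\chi_0^2}\sum_{i<j}\sum_{\rho,\rho'}\psi_i\big(G_iv^{ij}_{\rho\rho'}\big)\,\psi_j\big(G_jv^{ij}_{\rho\rho'}\big). \tag{5}$$

**Lemma 5.2.** *For a suitable $\chi_0$, the function $F$ is nonnegative, equals $1$ when $\|G\|\le1/2$, and vanishes on a $\delta$-unavoidable set $\mathcal Z$ with $\delta\le1/2$.*

*Proof.* For $i<j$, take the $\rho$ that maximizes for $i$ against $j$, and the $\rho'$ that maximizes for $j$ against $i$. The corresponding product in (5) is at least $\chi_i\chi_j$. By Bonferroni's inequality,

$$F\ge1-\sum_ib_i+\sum_{i<j}b_ib_j\ge\prod_i(1-b_i)\ge0 .$$

If $\|G\|\le1/2$, all arguments of the $\psi_i$ lie in $(-1,1)$, so $F(G)=1$.

Let $\mathcal O$ be the open set of matrices for which some $i$ has $\chi_i>0$ while, for every $j\ne i$, all the numbers $G_jv^{jl}_{\rho\rho'}$ lie in the interior of $I_j$. On $\mathcal O$ we have $F=1-\max_ib_i$. Given a unit vector $a$ and a subspace $Q$ of dimension $K$, we find $v\perp Q$ with $av^{\mathsf T}\in\mathcal O$.

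Put $J_j=\{x:a_jx\in I_j\}$, and choose $i$ so that $J_i$ is shortest. The origin splits each bounded $J_j$ into two parts whose lengths have ratio $1+j/(2r)$. These ratios are distinct, so $J_j\not\subseteq J_i$ for $j\ne i$. Pick $x_j\in\operatorname{int}J_j\setminus J_i$. The ratios are below $2$, so $[-|x_j|/2,|x_j|/2]\subseteq\operatorname{int}J_j$.

For each $j\ne i$, apply Lemma 5.1 to the projection of $Q$ onto the coordinates $(i,j,\cdot)$. On these coordinates, let $v$ be $x_j$ times the resulting vector. Let $v$ be zero elsewhere. Then $v\perp Q$.

For $G=av^{\mathsf T}$, the entries equal to $x_j$ give $\chi_i>0$. For $j\neq i$, each $\langle v,v^{jl}_{\rho\rho'}\rangle$ either equals $x_j$ or has modulus at most $|x_j|/2$. Hence $G\in\mathcal O$.

For $(a',Q')$ close to $(a,Q)$, projecting $v$ onto $Q'^\perp$ gives a nearby matrix. The sphere and the Grassmannian are compact, so a finite union $\mathcal Z$ of closed balls in $\mathcal O$ is $\delta$-unavoidable for some $\delta\le1/2$. Take $\chi_0=\min_{\mathcal Z}\max_i\chi_i>0$. ∎

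### 5.2. Forcing the shape of the network

A lower bound on the optimum of (1) must hold for every network in the architecture. We restrict the candidates by asking them to fit a function of the largest possible slope.

Write inputs as $x=(x',t_0,t)\in\mathbb R^d\times\mathbb R\times\mathbb R^w$. Let $W=w_2\cdots w_{k-1}$, with $W=1$ if $k=2$. On the cube $O=[-\frac1{2wW},\frac1{2wW}]^{w+1}$, put

$$f^\circ(t_0,t)=W\sum_{i=1}^w\sigma(t_0+t_i)\in[0,1].$$

Let $\mathcal F$ be the class of convex functions $\mathbb R^w\to\mathbb R$ that are nondecreasing and $1$-Lipschitz in each coordinate.

**Lemma 5.3.** *For every $\gamma>0$ there is $\eta\in(0,1)$ with the following property. If $|f((0,t_0,t),\phi)-f^\circ(t_0,t)|\le\eta$ on $O$, then there are $\varphi\in\mathcal F$ and $H\in\mathbb R^{w\times d}$ such that*

$$\big|f((x',0,t),\phi)/W-\varphi(t+Hx')\big|\le\gamma\|t\|_1\qquad\text{whenever }\|(x',t)\|_\infty\le\eta .$$

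*Proof.* By compactness of $\Phi$, it suffices to prove the conclusion in a neighborhood of each network $\phi^\circ$ that computes $f^\circ$ exactly on $O$. Fix such a network. Call a neuron active if its pre-activation is positive. Outside finitely many hyperplanes, each partial derivative of the network is a sum of weight products over paths through active neurons.

There are $wW$ paths from the input $t_0$ to the output, and $\partial f^\circ/\partial t_0=wW$ on an open set. So every such path has weight product $1$. Let $\varsigma_\nu\in\{\pm1\}$ be the product along any path from $t_0$ to the neuron $\nu$. The weight from $\nu$ to $\nu'$ is then $\varsigma_\nu\varsigma_{\nu'}$. It follows that the output is a function $\Gamma(u)$ of the single number $u=\sum_i\varsigma_io_i$, where $o_i$ is the output of first-layer neuron $i$.

*The first layer.* Let $\alpha_i\in\mathbb R^{w+1}$ be $\varsigma_i$ times the weight vector of neuron $i$ on $(t_0,t)$. Its $t_0$-coordinate is $1$. The gradient on $O$ is a multiple of the sum of the $\alpha_i$ over the active neurons.

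Comparing with $\nabla f^\circ$, each of the $2^w-1$ distinct averages of nonempty subsets of $\{e_0+e_i\}$ is an average of a nonempty subset of the $\alpha_i$. By counting, the two collections of averages coincide, and so do their convex hulls. After renumbering, $\alpha_i=e_0+e_i$.

Thus, at generic points with $f^\circ>0$, neuron $i$ is active exactly when $t_0+t_i>0$. Such points occur arbitrarily close to both sides of $t_0+t_i=0$. Hence $\varsigma_i=1$ and the bias of neuron $i$ is zero.

*The later layers.* Now $\Gamma(u)=Wu$ for small $u\ge0$. This slope requires every later hidden neuron to be active for generic small $u>0$. By induction on the layers, $\varsigma_\nu$ times the pre-activation of $\nu$ is nondecreasing in $u$. A neuron with $\varsigma_\nu=-1$ is therefore active at $u=0$. It stays active for all $(\phi,x)$ near $(\phi^\circ,0)$.

In that neighborhood, replace the activation of each such neuron by the identity. Negate its bias and its incoming and outgoing weights. The output is unchanged, and all weights after the first layer now lie in $(0,1]$.

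As a function of the linear parts of the first-layer pre-activations, the modified network therefore computes $W\varphi$ for some $\varphi\in\mathcal F$. For $t_0=0$, these linear parts equal $Hx'+At$, where $A$ tends to the identity as $\phi\to\phi^\circ$. Since $\varphi$ is $1$-Lipschitz in each coordinate, the claim follows. ∎

### 5.3. Expressing $F$ by losses

For $\varphi\in\mathcal F$ and $G\in\mathbb R^{w\times s}$, write $\varphi_G(v,t)=\varphi(t+Gv)$. Define $\varphi^*\in\mathcal F$ by

$$\varphi^*(t)=\sum_i\sigma(t_i)\quad(k=2),\qquad\varphi^*(t)=\sigma\Big(\sum_i\sigma(t_i)-1\Big)\quad(k\ge3).$$

For $G\in\mathbb R^{r\times s}$, let $\hat G=G$ if $k\ge3$. If $k=2$, let $\hat G$ be $G$ with the row $-\sum_iG_i$ appended.

A *test* is a functional on functions $g(v,t)$ of the following form, with finitely many $\mu_j>0$ and a real constant $c_T$:

$$T(g)=\begin{cases}c_T+\sum_j\mu_j\,|g(v_j,t_j)-y_j|^p&\text{if }k=2,\\[2pt] c_T+\sum_j\mu_j\,\big(g(v_j,t_j)-g(v_j',t_j')\big)&\text{if }k\ge3.\end{cases}$$

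**Lemma 5.4.** *For every $\theta>0$ there is a test $T$ such that*

*(a) $T(\varphi_G)\ge-\theta$ for all $\varphi\in\mathcal F$ and all $G\in\mathbb R^{w\times s}$;*

*(b) $|T(\varphi^*_{\hat G})-F(G)|\le\theta$ for all $G\in\mathbb R^{r\times s}$ with $\|G\|\le R$.*

*Proof.* Let $R'$ bound the absolute values of the entries of $\hat G$ for $\|G\|\le R$, and put $\mathcal K=[-R'-3,R'+3]^{w\times s}$. We combine three tests.

**Step 1: approximating $F$.** Consider the tests that are bounded below on the set of all $\varphi_G$. This includes every test if $k=2$, and every test with $v_j=v_j'$ if $k\ge3$. Let $\mathcal C$ be the uniform closure of the resulting functions $G\mapsto T(\varphi^*_G)$ on $\mathcal K$. It is a convex cone containing all constants.

The cone contains $\pm\varphi^*(t+Gv)$. If $k\ge3$, choose $t'$ so negative that $\varphi^*(t'+Gv)=0$ on $\mathcal K$. If $k=2$, use the limit $(|u\pm y|^p-y^p)/(py^{p-1})\to\pm u$ as $y\to\infty$, which is uniform for bounded $u$.

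Making all but one coordinate of $t$ very negative gives $\pm\sigma(G_iv-b)\in\mathcal C$ for all $v$ and $b$. Linear combinations of these approximate $e^{G_iv}$. By Stone–Weierstrass, $\mathcal C$ contains every continuous function of a single row.

It remains to obtain the products in (5). Fix $v$ and $i\ne j$, and write $g_l=G_lv$.

*Case $k\ge3$.* Put $u=\lambda\sigma(g_i-b)+\lambda\sigma(g_j-b')$ with $\lambda>0$. The cone contains $\pm\sigma(u-1)$, and hence $\pm\sigma(1-u)=\pm(\sigma(u-1)-u+1)$.

Let $(b,b')$ range over a large square $[-B,B]^2$. The function $\sigma(1-u)\in[0,1]$ equals the indicator of $\{b\ge g_i,\ b'\ge g_j\}$ outside a set of area $O(1/\lambda)$. Integrate it against $\psi_i'(b)\psi_j'(b')$ and let $\lambda\to\infty$. This gives

$$(\psi_i(B)-\psi_i(g_i))(\psi_j(B)-\psi_j(g_j))\in\mathcal C,$$

and therefore $\psi_i(g_i)\psi_j(g_j)\in\mathcal C$.

*Case $k=2$.* The cone contains $\varphi^*(t+Gv)^2$. For $p=1$ this follows from $\int_{-B}^B|u-y|\,dy=u^2+B^2$ for $|u|\le B$. For $p>1$ it follows from

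$$\frac{|u-y|^p+|u+y|^p-2y^p}{p(p-1)y^{p-2}}\to u^2\qquad(y\to\infty).$$

Subtracting functions of single rows, we get $\sigma(g_i-b)\sigma(g_j-b')\in\mathcal C$. Very negative thresholds give $\sigma(g_i-b)g_j\in\mathcal C$ and $g_ig_j\in\mathcal C$. In particular $\|\sum_lG_l\|^2\in\mathcal C$.

On the subspace $\sum_lG_l=0$ we may replace $-g_j$ by $\sum_{l\ne j}g_l$. So $-\sigma(g_i-b)g_j$ and $-g_ig_j$ agree on that subspace with members of $\mathcal C$. Each $\psi_i$ is an affine function plus a nonnegative combination of functions $\sigma(\cdot-b)$. Hence $\psi_i(g_i)\psi_j(g_j)$ also agrees on that subspace with a member of $\mathcal C$.

In both cases we obtain $\tilde F\in\mathcal C$ with $\tilde F(\hat G)=F(G)$ whenever $\hat G\in\mathcal K$. If $k=2$, add a large multiple of $\|\sum_lG_l\|^2$. Since $F\ge0$, compactness ensures that $\tilde F\ge-\theta/4$ on $\mathcal K$.

Choose a test $T_1$ that approximates $\tilde F$ within $\theta/4$. It satisfies (b), and $T_1(\varphi^*_G)\ge-\theta/2$ on $\mathcal K$. Moreover, $T_1\ge-C_2$ on all $\varphi_G$, for some $C_2>0$.

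**Step 2: keeping $G$ in $\mathcal K$.** If $k\ge3$, tests ignore additive constants, so we assume $\varphi(0)=0$ in that case. Put $t^*=-R'\mathbf 1$ and

$$T_2(g)=\sum_{l\in[s],\,\pm}|g(\pm e_l,t^*)|^p\quad(k=2),\qquad T_2(g)=\sum_{l\in[s],\,\pm}\big(g(\pm e_l,t^*)-g(0,t^*)\big)\quad(k\ge3).$$

This test vanishes on the functions in (b). It is nonnegative on all $\varphi_G$, by convexity when $k\geq 3$.

The function $m(u)=\varphi(t^*+u)+\varphi(t^*-u)$ is even and convex, so it is nondecreasing along rays from $0$. Suppose $|\varphi-\varphi^*|\le1/4$ on $[-2R'-3,2R'+3]^w$. Then $m(0)\le1/2$, and $m(u)\ge3/2$ for $\|u\|_\infty=R'+3$, hence also for larger $u$. Applying this to a column of $G$ shows that $T_2(\varphi_G)\ge1$ whenever $G\notin\mathcal K$.

**Step 3: keeping $\varphi$ near $\varphi^*$.** Let $\mathcal B$ be a cube with integer corners that contains the cube of Step 2 and all points $t+Gv$ used by $T_1$ for $G\in\mathcal K$. Choose $\gamma\in(0,1/4]$ so that $|\varphi-\varphi^*|\le\gamma$ on $\mathcal B$ implies $T_1(\varphi_G)\ge-\theta$ on $\mathcal K$. Take the grid $\mathcal B\cap\frac1J\mathbb Z^w$ for a large integer $J$.

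If $k=2$, let $T_3(g)$ be the sum of $|g(0,t)-\varphi^*(t)|^p$ over the grid.

If $k\ge3$, then along each grid edge $\varphi^*$ increases by exactly $0$ or $1/J$. Every $\varphi\in\mathcal F$ increases by an amount in $[0,1/J]$. The difference of the two increments thus has a sign that does not depend on $\varphi$. So there is a test $T_3$ such that $T_3(\varphi_G)$ is the sum of the absolute differences over all grid edges.

In both cases $T_3$ is nonnegative on all $\varphi_G$ and vanishes when $\varphi=\varphi^*$. If $|\varphi-\varphi^*|>\gamma$ somewhere on $\mathcal B$, then for large $J$ the difference exceeds $\gamma/2$ at a grid point. In that case $T_3(\varphi_G)\ge\gamma^2/4$.

The test $T=T_1+C_2T_2+(4C_2/\gamma^2)T_3$ has both properties. ∎

### 5.4. The samples

**Proposition 5.5.** *For every $\theta>0$ there is $c_\theta>0$ such that the following holds for all small $h$. There are networks $\phi_U$, weighted samples with risks $\mathcal R_X$, and a number $m_h=O(1)$, such that $\mathcal R_X(\phi_U)$ is continuous in $(U,X)$ and*

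*(a) $\mathcal R_X(\phi)\ge m_h$ for every $X$ and every $\phi\in\Phi$;*

*(b) if $G=U^{\mathsf T}X/h$ has norm at most $R$, then*

$$\left|\frac{\mathcal R_X(\phi_U)-m_h}{c_\theta h^{\bar p}}-F(G)\right|\le4\theta .$$

*Proof.* Take $T$ from Lemma 5.4. There is $\gamma>0$ such that $T(g)\ge-2\theta$ whenever, for some $\varphi_G$, we have $|g-\varphi_G|\le\gamma\|t\|_1$ at all evaluation points $(v,t)$ of $T$. For $k\ge3$ this holds because $T$ is affine. For $k=2$, the condition $T(g)<0$ bounds the values of $g$ at these points, so uniform continuity applies.

Let $\eta$ be given by Lemma 5.3. Fix $\lambda>0$ with $\lambda\sqrt r\le1$ and $\lambda\|v\|\le\eta$ at all evaluation points. Put $\bar h=\lambda^2h$, and define

$$x_X(v,t)=(\lambda Xv,\ 0,\ \bar ht),\qquad g_{X,\phi}(v,t)=\frac{f(x_X(v,t),\phi)}{W\bar h}.$$

*The networks.* Let $u_1,\dots,u_r$ be the columns of $U$. If $k=2$, put $u_w=-\sum_{i<w}u_i$. In $\phi_U$, first-layer neuron $i$ has pre-activation $\lambda\langle u_i,x'\rangle+t_0+t_i$. All later weights are $1$. The biases of the second hidden layer, if there is one, are $-\bar h$. All other biases are zero.

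Then $\phi_U\in\Phi$, and $g_{X,\phi_U}=\varphi^*_{\hat G}$ for $G=U^{\mathsf T}X/h$. On $\{0\}\times O$, every $\phi_U$ computes the same function $f^h$. It takes values in $[0,1]$ and is within $W\bar h$ of $f^\circ$.

*The data.* Take a fixed fine net of $\{0\}\times O$, label it by $f^h$, and give each point a large weight $\Lambda$. We call these points anchors. The networks $\phi_U$ have zero loss on them. All networks are uniformly Lipschitz in the input. So for small $h$, a network violating the hypothesis of Lemma 5.3 errs by at least $\eta/2$ at some anchor.

If $k=2$, add the points $(x_X(v_j,t_j),\bar hy_j)$ with weights $\mu_j$. Their total loss is $\bar h^p(T(g_{X,\phi})-c_T)$.

If $k\ge3$, add the points $(x_X(v_j,t_j),-1)$ and $(x_X(v_j',t_j'),1)$, each with weight $\mu_j$. Since $|u\pm1|^p\ge1\pm pu$, their total loss is at least

$$2\sum_j\mu_j+pW\bar h\,\big(T(g_{X,\phi})-c_T\big).$$

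In the situation of (b), the predictions at these points are $O(h)$, so equality holds up to $O(h^2)$.

For small $h$, all data lies in $[-1,1]^{n+1}$. In both cases the added points contribute at least $m'_h+c'h^{\bar p}\,T(g_{X,\phi})$, where $m_h'=O(1)$ and $c'>0$ do not depend on $X$, $\phi$ or $\Lambda$. In (b), this bound is exact up to $o(h^{\bar p})$.

Choose $\Lambda$ with $\Lambda(\eta/2)^p\ge m_h'$ for all small $h$. A network violating the hypothesis of Lemma 5.3 then has loss at least $m_h'$ on the anchors alone. For any other network, Lemma 5.3 gives $T(g_{X,\phi})\ge-2\theta$, because $\mathcal F$ is invariant under $\varphi\mapsto\varphi(\bar h\,\cdot)/\bar h$.

Every network therefore has total loss at least $m_h'-2\theta c'h^{\bar p}$. Dividing this number and $c'$ by the total weight defines $m_h$ and $c_\theta$, and proves (a). Part (b) follows from Lemma 5.4(b). ∎

## 6. Size of the polytope for fully connected networks

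**Main Theorem 6.1.** *Let $w\ge3$, $n>36w^5$ and $1\le p\le2$, and put $n'=n-6\sqrt{w^5n}$. The following bounds hold for all sufficiently small $\epsilon$.*

*(a) With at least two hidden layers, whatever the widths after the first,*

$$\epsilon^{-wn'}\le S(\epsilon)\le C\,\epsilon^{-N}.$$

*(b) With one hidden layer,*

$$\epsilon^{-(w-1)n'/p}\le S(\epsilon)\le C\,\epsilon^{-N/p-(1-1/p)(n+2)}.$$

*Proof.* The upper bounds are Theorem 3.1.

For the lower bounds, put $\kappa=\sqrt{6w^5/n}<1/\sqrt6$. Then $q\le(r+\frac12)/\kappa$, and

$$rs=3r^3(r-1)q\le\frac{3w^5}\kappa-3r^4,\qquad\frac{\kappa d}2\ge\frac{3w^5}\kappa-\frac{w+1}4 .$$

Hence $\kappa d/2>rs+2$. Take $\mathcal Z$ from Lemma 5.2 and $\theta_0$ from Theorem 4.4. Apply Proposition 5.5 with $\theta=\min\{\theta_0,1/2\}/7$, and define $h$ by $\epsilon=\theta c_\theta h^{\bar p}$.

Consider an $\epsilon$-formulation $P$ of size $S$. Let $L_X$ be the weighted average of the $L_z$ over the sample for $X$. By (F2) and Proposition 5.5(a), the affine function $L_X-m_h+\epsilon$ is nonnegative on $P$. By Farkas' lemma, it is a nonnegative combination of the $S$ facet slacks and the constant $1$.

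Evaluate this combination at $\pi_{\phi_U}$. The result is a sum of $S+1$ products $a_l(U)b_l(X)$ of nonnegative functions. By (F1), it is within $2\epsilon$ of $\mathcal R_X(\phi_U)-m_h$. Rounding $U$ and $X$ to sufficiently fine finite nets makes the factors Borel, at the cost of another $\epsilon$.

Divide by $c_\theta h^{\bar p}$ and call the result $M$. Then $M\le C_1h^{-2}$ everywhere, and

$$|M(U,X)-F(U^{\mathsf T}X/h)|\le7\theta\qquad\text{if }\|U^{\mathsf T}X\|\le Rh .$$

By Lemma 5.2, $M$ satisfies the hypotheses of Theorem 4.4. Thus $S+1\ge h^{-e}$, where

$$e=(1-2\kappa)dr-\frac{\kappa d}2\ \ge\ rd\Big(1-\frac94\kappa\Big)\ \ge\ rn\Big(1-\frac73\kappa\Big)\ >\ rn'.$$

Here we used $r\ge2$, $(w+1)/n\le\kappa/12$ and $\frac73\sqrt6<6$. Since $h$ is a constant times $\epsilon^{1/\bar p}$, we get $S\ge\epsilon^{-rn'/\bar p}$ for small $\epsilon$. ∎

**Corollary 6.2.** *Up to constant factors, both bounds in (a) and in (b) hold for the smallest $\epsilon$-face encoding with $D=\lceil C\epsilon^{-(n+1)}\rceil$, where $C$ is large enough. The lower bounds hold for all larger $D$.*

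*Proof.* Apply Lemma 2.2. At this sample size, the extra $O(\epsilon^{-2(n+1)})$ inequalities in Lemma 2.2(b) are dominated by the upper bounds, since $w\ge3$. ∎

**Remark 6.3.** We compare these bounds with [4].

(a) For one hidden layer, [4] reports the exponent $(n+1)(w+1)$ for all of its losses. For the quadratic loss we obtain $\frac12((n+2)(w+1)+1)$, for every $n$ and $w$.

(b) Adding a second hidden layer with one neuron adds two parameters. For the quadratic loss, it raises the leading term of the optimal exponent from at most $(w+1)n/2$ to $wn$.

(c) The evidence in [4] against smaller polytopes is NP-hardness. Our hard samples have a number of distinct points that does not depend on $\epsilon$, so each defines a semialgebraic problem of bounded size. The cost arises because one polytope must serve all of them.

## 7. Conclusion and final remarks

For deep ReLU networks with many inputs, the parameter grid of [4] has the optimal exponent to leading order. With one hidden layer, the exponent can be divided by $p$, and essentially by no more.

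The lower bound requires the input dimension to be large compared with $w^5$. Its threshold for $\epsilon$ comes from compactness and is not explicit. For one hidden layer, the leading terms of our bounds differ by the $n$ parameters of one neuron. We leave open this gap, the exponent for wide networks with few inputs, and the exponent for semidefinite formulations.
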